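# The exact iteration exponent of the greedy Gauss-Seidel method for least squares problems that are well conditioned up to column scaling

Claude

*Autonomous unpublished manuscript*

**Summary.** The greedy Gauss-Seidel (GGS) method of Zhang and Li selects its working column without dividing by the column norms. We determine the cost of this choice as the number $n$ of unknowns grows, for matrices whose condition number is bounded after column normalization and for tolerances $\varepsilon$ with $\ln(1/\varepsilon)\le n^{o(1)}$. For column norms in a polynomial range, we bound the iteration number by $n^{\Psi+o(1)}$. The exponent $\Psi$ is an explicit function of the set of column scales and of the departure from orthogonality.

With high probability, scaled Gaussian matrices with aspect ratio bounded away from one attain this exponent. This requires a positive fraction of the columns near every scale, a zero initial guess, a Gaussian solution and $\varepsilon\to0$. Thus the average case and the worst case have the same exponent. For such Gaussian problems we also find the exact exponent under geometric grading with a superpolynomial ratio of column norms, up to $\exp(n^{c})$ for any fixed $c<1$.

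**Keywords:** greedy Gauss-Seidel method, Gauss-Southwell rule, column scaling, average-case complexity, linear least squares problem

## 1 Introduction

Large linear least squares problems $\min_x\|b-Ax\|_2^2$, with $A\in\mathbb R^{m\times n}$, are often solved by correcting one unknown at a time. Leventhal and Lewis [1] analyzed a random choice of the unknown. The greedy randomized coordinate descent (GRCD) method of Bai and Wu [2] samples among the columns whose normalized correlation with the residual is large. Zhang and Li [3] dropped the normalization. Their GGS method applies the Gauss-Southwell rule to the normal equation and uses column norms in the selection only to break ties. In their tests it was cheaper than GRCD and needed a similar number of iterations, except on one ill-conditioned matrix.

This leaves open when the normalization can be dropped, and what is lost otherwise. Let $\rho$ be the ratio of the largest column norm to the smallest, and suppose that the column-normalized matrix $B$ is well conditioned. Up to logarithms, GRCD then needs $O(n)$ iterations, whereas one-step estimates of the kind in [3,4] give $O(n\rho^2)$ for GGS.

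The closest earlier work is that of Nutini et al. [4,5]. They express the rate through the norms of the columns actually selected, and they restrict the selected sequence when many columns are mutually orthogonal. For a dense Gram matrix, their analysis still allows permanent alternation between the two longest columns. Güntürk and Thao [6] bound the displacements of projections taken in any order, with constants that depend on the fixed family of subspaces. These results do not determine how the iteration number grows with $n$.

In this paper we determine that growth. For a nonempty compact set $\Sigma\subset\mathbb R$ and $\alpha\ge1$, put

$$
\psi(s)=\min\{1,\,2s+1-\alpha\},\qquad
\Psi_\alpha(\Sigma)=1+\sup\sum_{i=1}^{t}\psi(s_i-s_{i-1}). \tag{1}
$$

The supremum is over all chains $s_0\le\dots\le s_t$ in $\Sigma$ with $t\ge0$. Assume that $B$ has bounded condition number and that $\ln(1/\varepsilon)\le n^{o(1)}$. We prove three results.

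- If the column norms are $n^{s+o(1)}$ with $s\in\Sigma$, and $\|B^TB-I\|_2^2\le n^{1-\alpha+o(1)}$, then GGS needs at most $n^{\Psi_\alpha(\Sigma)+o(1)}$ iterations (Theorem 1).
- Scaled Gaussian matrices with $m=n^{\alpha+o(1)}$ and $\liminf m/n>1$ attain this exponent, provided that a positive fraction of the columns lies near each point of $\Sigma$ (Theorem 2).
- Suppose that column $j$ of such a Gaussian matrix is instead scaled by $e^{j/K}$, where $K=n^{\mu+o(1)}=o(n/\ln n)$ and $\mu>0$. Then GGS needs $\rho^{2\mu/\alpha+o(1)}$ iterations, which is superpolynomial in $n$ (Theorem 3).

The last two statements hold with probability tending to one when $\varepsilon\to0$. As in the experiments of [3], they use a zero initial guess and a Gaussian solution.

The main tool is a property of the whole trajectory. For well-conditioned $B$, the squared distance between any two residuals equals the energy lost between them, up to logarithmic factors. One direction is an inequality of the type that Sakai [7] proved for quasi-periodic products of projections. Our proof of it starts from the comparison that Jones [8] used for projection pursuit. We also use the classical dyadic decomposition of Rademacher and Menshov, and a net argument familiar from compressed sensing [9].

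Section 2 gives the notation and some elementary estimates. Section 3 contains the theorems and their proofs, and Section 4 evaluates the exponent in examples.

## 2 Notation and Preliminaries

Norms without a subscript are Euclidean or spectral. For a matrix $G$, we write $G_{(j)}$ for its $j$th column and $G_S$ for the submatrix with column indices in $S$. The matrix $A$ has full column rank, and $x_\star=A^\dagger b$. Set

$$
d_j=\|A_{(j)}\|,\qquad B_{(j)}=A_{(j)}/d_j,\qquad \rho=\max_jd_j/\min_jd_j .
$$

Let $P_S$ be the orthogonal projector onto the range of $B_S$. Throughout, $\kappa\ge1$ is fixed and

$$
\text{the eigenvalues of }B^TB\text{ lie in }[\kappa^{-1},\kappa]. \tag{2}
$$

The notation $f\lesssim g$ means $f\le Cg$ with $C$ depending only on $\kappa$. Constants in $O(\cdot)$ may also depend on other fixed parameters.

**Algorithm 1** (the GGS method [3]).

INPUT: $A$, $b$, $x_0$. For $k=0,1,2,\dots$:

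1. With $r_k=b-Ax_k$, choose $j_k$ maximizing $|A_{(j)}^Tr_k|$. Among the maximizers, take one with the smallest $d_j$.
2. Set $x_{k+1}=x_k+d_{j_k}^{-2}(A_{(j_k)}^Tr_k)\,e_{j_k}$.

Our results hold for every way of breaking ties. For $0<\varepsilon<1$ and $x_0\ne x_\star$, the iteration number is

$$
T=\min\{k:\ \|x_k-x_\star\|^2\le\varepsilon\|x_0-x_\star\|^2\}.
$$

A *step* is an integer $0\le k<T$. It is an *$S$-step* if $j_k\in S$, and $N(S)$ denotes the number of $S$-steps.

Put $z_k=A(x_\star-x_k)$, $\tau_k=\|A^Tz_k\|_\infty$ and $\eta_k=B_{(j_k)}^Tz_k$. Since $A^Tr_k=A^Tz_k$, we have

$$
z_{k+1}=z_k-\eta_kB_{(j_k)},\quad \|z_{k+1}\|^2=\|z_k\|^2-\eta_k^2,\quad
|\eta_k|=\frac{\tau_k}{d_{j_k}},\quad |B_{(j)}^Tz_k|\le\frac{\tau_k}{d_j}. \tag{3}
$$

Hence, for every index set $U$,

$$
\|P_Uz_k\|^2\le\kappa\|B_U^Tz_k\|^2\le\kappa\tau_k^2\sum_{j\in U}d_j^{-2}. \tag{4}
$$

For $k<T$, the ratio $\tau_k/\|x_0-x_\star\|$ lies between $\lambda_{\min}(A^TA)\sqrt{\varepsilon/n}$ and $\lambda_{\max}(A^TA)$. The condition number of $A^TA$ is at most $\kappa^2\rho^2$. So any two of these values $\tau_k$ differ by a factor of at most $2^{J-2}$, where

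$$
J=2+\log_2\big(\kappa^2\rho^2\sqrt{n/\varepsilon}\big).
$$

By (2) and (3), GGS satisfies $\eta_k^2\ge\|z_k\|^2/(\kappa n\rho^2)$. GRCD uses the same update, but its threshold guarantees $\eta_k^2\ge\frac12\|B^Tz_k\|_\infty^2\ge\|z_k\|^2/(2\kappa n)$. This gives the known estimates

$$
T\lesssim n\rho^2J,\qquad T_{\rm GRCD}\lesssim nJ. \tag{5}
$$

A *window* is a set $\mathcal I=[p,q)$ of consecutive steps. Its displacement and its energy loss are

$$
\Delta(\mathcal I)=z_p-z_q,\qquad E(\mathcal I)=\sum_{k\in\mathcal I}\eta_k^2=\|z_p\|^2-\|z_q\|^2 .
$$

If $U$ is the set of indices used in $\mathcal I$, then $0\le E=2\langle P_Uz_p,\Delta\rangle-\|\Delta\|^2$. Therefore

$$
E\le\|P_Uz_p\|^2,\qquad \|\Delta\|\le2\|P_Uz_p\|,\qquad E\le2\|P_Uz_p\|\,\|\Delta\|. \tag{6}
$$

We call $\mathcal I$ *steady* if $\tau_k\ge\tau_p/2$ for all $k\in\mathcal I$. In that case (3), (4) and (6) give

$$
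\|B_U^Tz_p\|^2\le4E(\mathcal I),\qquad E(\mathcal I)\le16\kappa\|\Delta(\mathcal I)\|^2. \tag{7}
$$

Every window can be cut into at most $J$ steady windows. To do so, start a new one whenever $\tau_k$ falls below half of its value at the start of the current one.

## 3 The Iteration Number of the GGS Method

The following picture motivates (1), although the proofs do not rely on it. A step on a short column is long, and it disturbs the equations of the longer columns. GGS repairs those equations first. If the norms differ by a factor $n^s$ and the cosines between columns are about $n^{-\alpha/2}$, then about $\max\{1,n^{\alpha-2s}\}$ steps on short columns force about $n$ repairs. The number of steps is thus multiplied by $n^{\psi(s)}$. The repairs in turn disturb still longer columns, so these factors multiply along a chain of scales.

### 3.1 Estimates along the trajectory

Fix disjoint index sets $S$ and $F$ such that $d_i\ge4\sqrt{\kappa n}\,d_j$ for all $i\in F$ and $j\in S$. The set $F$ may be empty, and a nonempty $F$ is needed only for Theorem 3.

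Let $P=P_{S\cup F}-P_F$, the orthogonal projector onto the range of $(I-P_F)B_S$. By (4),

$$
|\langle PB_{(j)},z_k\rangle-\langle B_{(j)},z_k\rangle|\le\|P_Fz_k\|\le\frac{\tau_k}{4d_j}\qquad(j\in S). \tag{8}
$$

For an $S$-step put $h_k=\eta_kPB_{(j_k)}$ and $\xi_k=0$. For any other step put $h_k=0$ and $\xi_k=\eta_kPB_{(j_k)}$. Both vanish at $F$-steps. Their sums over a window satisfy $h(\mathcal I)+\xi(\mathcal I)=P\Delta(\mathcal I)$.

Let $Q(\mathcal I)$ be the sum of $\eta_k^2$ over the $S$-steps in $\mathcal I$. Let $V_h(\mathcal I)$ be the maximum of $\sum_i\|h(\mathcal I_i)\|^2$ over all partitions of $\mathcal I$ into windows, and define $V_\xi(\mathcal I)$ likewise.

**Lemma 1.** *Let $\mathcal I=[p,q)$ with $q<T$. Suppose that $\max\{\tau_p,\tau_q\}\le2^\Lambda\min_{p\le k\le q}\tau_k$ for some $\Lambda\ge1$. Then*

$$
\|h(\mathcal I)\|^2\lesssim\Lambda\big(Q(\mathcal I)+V_\xi(\mathcal I)\big),\qquad \|\Delta(\mathcal I)\|^2\lesssim\Lambda E(\mathcal I).
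$$

*Proof.* Call a nonempty window $[p,q)$ *regular* if $\max\{\tau_p,\tau_q\}\le2\tau_k$ whenever $p<k<q$. For such a window write $h=h_p+h'$. By (3) and (8),

$$
\langle h',h'+h_p+\xi\rangle=\langle h',z_p-z_q\rangle
\le\sum_{p<k<q,\ j_k\in S}|\eta_k|\,\frac{5(\tau_p+\tau_q)}{4d_{j_k}}\le5Q .
$$

Thus $\|h'\|\le\sqrt{5Q}+\|h_p+\xi\|$. Since $\|h_p\|\le\sqrt Q$, every regular window satisfies

$$
\|h\|\le5\sqrt Q+\|\xi\|. \tag{9}
$$

Now consider the given window, and let $k_*$ minimize $\tau_k$ on $[p,q]$. Move forward from $p$ to $k_*$. Make a cut whenever $\tau_k$ falls below half of its value at the previous cut, counting $p$ as the first cut, and make a last cut at $k_*$. This produces at most $\Lambda+1$ windows. At an interior point of one of them, $\tau_k$ is at least half the value at the left end and at least the value at the right end. So these windows are regular.

The same construction, run backward from $q$, cuts $[k_*,q)$ into at most $\Lambda+1$ regular windows. Summing (9) and applying the Cauchy-Schwarz inequality proves the first estimate. The second is the case $S=\{1,\dots,n\}$, $F=\emptyset$. ∎

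**Lemma 2.** *For all $0\le p<q<T$,*

$$
J^{-1}\|z_p-z_q\|^2\lesssim\|z_p\|^2-\|z_q\|^2\lesssim J^2\|z_p-z_q\|^2 .
$$

*Proof.* The first inequality is Lemma 1 with $\Lambda=J$. For the second, cut $\mathcal I=[p,q)$ into at most $J$ steady windows $\mathcal I_i$. Let $p_i$ be the first step of $\mathcal I_i$, let $U_i$ be its set of used indices, and put $U=\bigcup U_i$. By (7) and the first inequality,

$$
\|B_U^Tz_p\|^2\le\sum_i\Big(2\|B_{U_i}^Tz_{p_i}\|^2+2\kappa\|z_p-z_{p_i}\|^2\Big)\lesssim J^2E(\mathcal I).
$$

Then (4) and (6) give $E\lesssim J\sqrt E\,\|\Delta\|$, as required. ∎

The next lemma bounds the energy that the other columns can pass to $S$. It is essential that the coupling $\delta$ enters quadratically.

**Lemma 3.** *Let $\mathcal I=[p,q)$ with $q<T$ and $j_q\notin F$. Call $k\in[p,q]$ visible if $j_k\notin F$. Let $\Lambda\ge1$, and suppose that there are at most $2^\Lambda$ visible steps, each satisfying $\tau_k\le2^\Lambda\min_{p\le i\le q}\tau_i$. Suppose also that all indices used in $\mathcal I$ lie in a disjoint union $S\cup F\cup L$, where $\|B_S^T(I-P_F)B_L\|\le\delta$. Then*

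$$
Q(\mathcal I)\lesssim\|Pz_p\|^2+\Lambda^4\delta^2E(\mathcal I).
$$

*Proof.* In any partition of $\mathcal I$, move each endpoint to the first visible step at or after it. This changes no value of $h$ or $\xi$, and Lemma 1 applies to each resulting window $\mathcal I'$.

Write $\Delta(\mathcal I')=Bv$, so that $\xi(\mathcal I')=PB_Lv_L$. By (2), the smallest singular value of $(I-P_F)B_S$ is at least $\kappa^{-1/2}$. Hence $\|\xi(\mathcal I')\|^2\le\kappa\delta^2\|v\|^2\le\kappa^2\delta^2\|\Delta(\mathcal I')\|^2$. Summing over the partition, we obtain on $\mathcal I$

$$
V_h\lesssim\Lambda(Q+V_\xi),\qquad V_\xi\lesssim\Lambda\delta^2E. \tag{10}
$$

Put $y_k=Pz_k$. At an $S$-step, (8) gives

$$
\|y_k\|^2-\|y_{k+1}\|^2=2\eta_k\langle PB_{(j_k)},z_k\rangle-\eta_k^2\|PB_{(j_k)}\|^2\ge\eta_k^2/2 .
$$

At any other step, this difference equals $2\langle y_k,\xi_k\rangle-\|\xi_k\|^2$. Sum over $\mathcal I$ and substitute $y_k=y_p-\sum_{p\le i<k}(h_i+\xi_i)$. The result is

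$$
\tfrac12Q\le\|y_p-\xi(\mathcal I)\|^2+2\sum_{p\le i<k<q}\langle h_i,\xi_k\rangle .
$$

Only visible steps contribute to the last sum. Bisect their list repeatedly, to depth at most $\lceil\Lambda\rceil$. Each pair $i<k$ is separated exactly once. The pairs separated at a given depth contribute $\sum\langle h(\mathcal I^-),\xi(\mathcal I^+)\rangle$, where $\mathcal I^-$ and $\mathcal I^+$ run over the left and right parts of disjoint windows. This contribution is at most $\sqrt{V_hV_\xi}$. By (10),

$$
Q\lesssim\|y_p\|^2+V_\xi+\Lambda^{3/2}\sqrt{(Q+V_\xi)V_\xi}.
$$

The arithmetic-geometric mean inequality gives $Q\lesssim\|y_p\|^2+\Lambda^3V_\xi$, and (10) completes the proof. ∎

We now turn this energy estimate into a count of steps.

**Lemma 4.** *Let $0<u<v$ and $R\ge4\sqrt{\kappa n}\,v/u$. Put*

$$
S=\{j:u\le d_j<v\},\quad F=\{j:d_j\ge Ru\},\quad L=\{j:u/R\le d_j<Ru\}\setminus S .
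$$

*Let $\nu\ge1$ and $0<\delta\le\kappa$ satisfy $\sum_{d_j\ge u}(u/d_j)^2\le\nu$ and $\|B_S^T(I-P_F)B_L\|\le\delta$. Then*

$$
N(S)\lesssim(\ln R)^5\,\nu\,\frac{v^2}{u^2}\Big(J+\sum_{k<T}\omega(d_{j_k})\Big),\qquad
\omega(d)=\begin{cases}J,&d<u/R,\\ \min\{1,\ \delta^2u^2/(\nu d^2)\},&u/R\le d<u,\\ 0,&d\ge u.\end{cases}
$$

*Proof.* We cut the sequence of steps in three stages. No $S$-step is ever deleted.

*First stage.* Delete the steps with $d_{j_k}<u/R$, and let $N_0$ be their number. Cut the remaining steps into at most $J(1+N_0)$ steady windows. Consider one of them, say $[p,q)$, and put $\theta=\tau_p$. By (4) and (6),

$$
E([p,q))\le\kappa nR^2\theta^2/u^2,\qquad \|z_p-z_k\|\le2\sqrt{\kappa n}\,R\theta/u\quad(p\le k\le q).
$$

A step in this window with $j_k\notin F$ has $\eta_k^2\ge\theta^2/(4R^2u^2)$, so there are at most $R^6$ such steps. Each of them satisfies $\tau_k\le\theta+Ru\|z_p-z_k\|\le R^3\theta$. All steps in the window have $\tau_k\ge\theta/2$. Thus $\Lambda=6\log_2R$ is admissible in Lemma 3 inside this window.

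*Second stage.* Scan each window while adding up the weights $\omega(d_{j_k})$. Whenever the sum reaches or exceeds 1, delete the current step and reset the sum to zero. At most $J+\sum_{k<T}\omega(d_{j_k})$ windows remain in total. Each has weight below 1, so the set $U$ of indices used in it satisfies

$$
\sum_{j\in U}d_j^{-2}\le\nu(1+\delta^{-2})/u^2. \tag{11}
$$

*Third stage.* Discard the windows without $S$-steps. In each of the others, discard the steps before the first $S$-step, and cut the rest into steady windows. The initial value of $\tau_k$ is at most $R^3\theta$ and all values are at least $\theta/2$. So this produces at most $\Lambda+1$ pieces.

Consider a piece that contains an $S$-step. Let $p'$ be its first step and $q'$ its last $S$-step. By (4), (6) and (11), both $\|Pz_{p'}\|^2$ and $\delta^2E([p',q'))$ are $\lesssim\nu\tau_{p'}^2/u^2$. Lemma 3 gives

$$
Q([p',q'))\lesssim\Lambda^4\nu\tau_{p'}^2/u^2 .
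$$

Every $S$-step in the piece has $\eta_k^2\ge\tau_{p'}^2/(4v^2)$. So the piece contains $\lesssim\Lambda^4\nu v^2/u^2$ such steps. Multiplying by the number of pieces proves the lemma. ∎

### 3.2 An upper bound for column norms in a polynomial range

**Theorem 1.** *Fix $\alpha\ge1$ and a nonempty compact set $\Sigma\subset\mathbb R$. Consider a sequence of problems, with $n\to\infty$, that satisfy (2) and*

$$
\max_j\operatorname{dist}(\log_nd_j,\Sigma)\to0,\qquad \|B^TB-I\|^2\le n^{1-\alpha+o(1)},\qquad \ln(1/\varepsilon)\le n^{o(1)}.
$$

*Then, uniformly in $b$ and $x_0$,*

$$
T\le n^{\Psi_\alpha(\Sigma)+o(1)} .
$$

*For $\alpha=1$, the condition on $B^TB-I$ follows from (2), and*

$$
\Psi_1(\Sigma)=2\operatorname{Leb}\big(\Sigma+[0,\tfrac12]\big), \tag{12}
$$

*where $\operatorname{Leb}$ is Lebesgue measure.*

*Proof.* Here $J=n^{o(1)}$. We use Lemma 4 with $\nu=n$. We take $R$ to be a fixed power of $n$, so large that $F$ is empty and no $d_j$ is below $u/R$. Since $\|B_S^TB_L\|\le\|B^TB-I\|$, the lemma gives

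$$
N(\{j:u\le d_j<v\})\le n^{o(1)}\frac{v^2}{u^2}\Big(n+\sum_{k:\,d_{j_k}<u}\min\{n,\ n^{1-\alpha}u^2/d_{j_k}^2\}\Big). \tag{13}
$$

*The case $\alpha>1$.* Fix $0<\gamma\le(\alpha-1)/22$. Let class $i$ consist of the columns with $i\gamma\le\log_nd_j<(i+1)\gamma$, and let $N_i$ count its steps. The number of nonempty classes is bounded.

Let $s_i$ be the smallest of the points of $\Sigma$ nearest to $i\gamma$. These points are nondecreasing in $i$. For large $n$, every nonempty class has $|s_i-i\gamma|\le2\gamma$. Thus (13) yields, for large $n$,

$$
N_i\le n^{11\gamma}\Big(n+\sum_{l<i}N_l\,n^{\psi(s_i-s_l)}\Big).
$$

Expanding this recursion bounds $T$ by a bounded number of terms $n^{1+Y+11\gamma(t+1)}$. In each term, $Y$ is the sum in (1) for a chain with $t$ links.

Let $\beta=\operatorname{diam}\Sigma$ and $t_0=4\beta/(\alpha-1)$. We have both $Y\le\Psi_\alpha(\Sigma)-1$ and $Y\le2\beta-t(\alpha-1)$. If $t>t_0$, the second inequality gives $Y+11\gamma t<0$. Since $\Psi_\alpha(\Sigma)\ge1$, every exponent is at most $\Psi_\alpha(\Sigma)+11\gamma(t_0+1)$. Let $\gamma\to0$.

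*The case $\alpha=1$.* For any chain,

$$
1+\sum_i\min\{1,2(s_i-s_{i-1})\}=2\operatorname{Leb}\big(\{s_0,\dots,s_t\}+(0,\tfrac12)\big).
$$

Taking increasing finite subsets with dense union in $\Sigma$, we find $\Psi_1(\Sigma)=2\operatorname{Leb}(\Sigma+(0,\frac12))$. Closing the interval adds only finitely many points, because $\Sigma$ has finitely many gaps of length at least $\frac12$. This proves (12).

The set $\Sigma+[0,\frac12]$ has finitely many components $[a_i,a_i'+\frac12]$, listed from left to right. The intervals $[a_i,a_i']$ cover $\Sigma$. Fix $0<\gamma<\frac14$, and apply (13) with $u=n^{a_i-\gamma}$ and $v=n^{a_i'+\gamma}$. The corresponding counts satisfy

$$
N_i\le n^{1+2(a_i'-a_i)+4\gamma+o(1)}\Big(1+\sum_{l<i}N_l\Big).
$$

Since $\sum_i(1+2(a_i'-a_i))=\Psi_1(\Sigma)$, induction on $i$ gives $T\le n^{\Psi_1(\Sigma)+O(\gamma)+o(1)}$. Let $\gamma\to0$. ∎

### 3.3 Random matrices attain the bound

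We use the following *random model*. Let $A=XW$ and $X=X_0+\sigma Z$. Here $X_0$ and $W=\operatorname{diag}(w_1,\dots,w_n)$ are deterministic, all $w_j$ are positive, and $Z$ has independent standard normal entries. We make three assumptions.

- The variance satisfies $\sigma^2=n^{-\alpha+o(1)}$ and $\sigma^2\le1/n$.
- The event $\mathcal G$ that all eigenvalues of $X^TX$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ has probability tending to one.
- We have $x_0=0$, $x_\star\sim\mathcal N(0,I)$, $\varepsilon\to0$ and $\ln(1/\varepsilon)\le n^{o(1)}$. The system need not be consistent.

On $\mathcal G$, condition (2) holds and $\kappa^{-1/4}\le d_j/w_j\le\kappa^{1/4}$. "With high probability" means with probability tending to one.

The *Gaussian case* is $X_0=0$ and $\sigma^2=1/m$, with $m=n^{\alpha+o(1)}$ and $\liminf m/n>1$. The singular values of $Z$ lie between $\sqrt m-\sqrt n-t$ and $\sqrt m+\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$ [10, Theorem II.13]. So in this case the second assumption holds for a suitable $\kappa$. Moreover, with high probability,

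$$
\|B^TB-I\|^2=O(n/m). \tag{14}
$$

In the random model, every deterministic set $H$ with $\liminf|H|/n>0$ satisfies, with high probability,

$$
N(H)\ge|H|/4. \tag{15}
$$

Indeed, with high probability $\|x_\star\|^2\le2n$, and at least half of the entries of $x_\star$ indexed by $H$ have modulus at least $\frac12$. If (15) failed, the entries never updated would give $\|x_T-x_\star\|^2\ge|H|/16>2\varepsilon n$ for large $n$. This contradicts the definition of $T$.

The next lemma holds for all vectors at once, so it applies to the iterates although they depend on $X$.

**Lemma 5.** *In the random model, let $H\subseteq S$ be deterministic index sets with $M=|H|\ge n^{c}$ for a fixed $c>0$. Put $\ell=\lceil M/\ln^2n\rceil$. For large $n$, the following holds on $\mathcal G$ outside an event of probability at most $e^{-M}$. Every $y\in\mathbb R^n$ with at most $\ell$ nonzero entries in $S^c\cup H$ satisfies*

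$$
\|Xy\|\lesssim\frac{\|X_S^TXy\|}{\sigma\sqrt M}.
$$

*Proof.* Put $L=S^c$. If $L$ is empty, the claim follows from $\sigma\sqrt M\le1$. Otherwise put $Y=X_S^\dagger X_L$, and note that $\|Y\|\le\sqrt\kappa$ on $\mathcal G$.

Condition on a value of $X_S$ whose Gram matrix has its eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. For a fixed unit vector $v$, the vector $Yv$ is Gaussian with covariance $\sigma^2(X_S^TX_S)^{-1}\succeq\sigma^2\kappa^{-1/2}I$.

Let $U\subseteq H$ have $g\ge M/2$ elements. The density of $(Yv)_U$ is at most $(2\pi\sigma^2\kappa^{-1/2})^{-g/2}$, and the unit ball of $\mathbb R^g$ has volume at most $(2\pi e/g)^{g/2}$. So, for a small constant $c_0=c_0(\kappa)>0$,

$$
\Pr\big(\|(Yv)_U\|\le2c_0\sigma\sqrt M\big)\le(8e\sqrt\kappa\,c_0^2)^{g/2}\le e^{-2M}.
$$

The unit vectors with at most $\ell$ nonzero entries have a net of mesh $c_0\sigma\sqrt{M/\kappa}$ with $n^{O(\ell)}=e^{o(M)}$ elements. There are at most $2^M$ sets $U$. Take a union bound and use $\|Y\|\le\sqrt\kappa$. On $\mathcal G$, outside an event of probability at most $e^{-M}$, we obtain

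$$
\|(Yv)_U\|\ge c_0\sigma\sqrt M\,\|v\|
$$

for all such $U$ and all $v$ with at most $\ell$ nonzero entries.

Given $y$, put $f=X_S^\dagger Xy=y_S+Yy_L$, so that $\|f\|\lesssim\|X_S^TXy\|$. Let $U$ be the set of indices in $H$ at which $y$ vanishes. Then $|U|\ge M/2$ and $f_U=(Yy_L)_U$. Hence $\|y_L\|\le\|f\|/(c_0\sigma\sqrt M)$ and $\|y_S\|\le\|f\|+\sqrt\kappa\|y_L\|$. Since $\sigma\sqrt M\le1$, the claim follows. ∎

We say that $W$ *fills* $\Sigma$ if $\max_j\operatorname{dist}(\log_nw_j,\Sigma)\to0$ and, for all $s\in\Sigma$ and $\gamma>0$,

$$
\liminf_{n\to\infty}\frac1n\,\big|\{j:|\log_nw_j-s|\le\gamma\}\big|>0 .
$$

**Theorem 2.** *In the random model, suppose that $W$ fills a nonempty compact set $\Sigma$. Then, with high probability,*

$$
T\ge n^{\Psi_\alpha(\Sigma)-o(1)} .
$$

*In the Gaussian case, and also in the whole random model when $\alpha=1$,*

$$
\frac{\ln T}{\ln n}\longrightarrow\Psi_\alpha(\Sigma)\quad\text{in probability}.
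$$

*Proof.* Fix a chain $s_0\le\dots\le s_t$ in $\Sigma$ and a number $\gamma>0$. Put

$$
S_i=\{j:w_j\ge n^{s_i-\gamma}\},\qquad C_i=\{j:w_j\le n^{s_i+\gamma}\},\qquad H_i=S_i\cap C_i .
$$

Then $C_i=S_i^c\cup H_i$, and $|H_i|$ has order $n$. Let $\ell_i=\lceil|H_i|/\ln^2n\rceil$. With high probability, $\mathcal G$ holds, (15) holds for $H_0$, and the conclusion of Lemma 5 holds for every pair $(H_i,S_i)$. We work on this event. In particular, $N(C_i)\ge N(C_0)\ge|H_0|/4\ge\ell_i$ for large $n$.

Fix $i\ge1$. Partition all steps into at most $2N(C_i)/\ell_i$ windows, each containing at most $\ell_i$ of the $C_i$-steps. For two steps $p<q$ in one window, apply Lemma 5 to $y=W(x_q-x_p)$. Since $Xy=z_p-z_q$ and $|X_{(j)}^Tz_k|\le\tau_k/w_j$, we get

$$
\|z_p-z_q\|\le n^{\alpha/2-s_i+\gamma+o(1)}(\tau_p+\tau_q). \tag{16}
$$

Sort the $C_{i-1}$-steps of this window into at most $J$ groups, so that within a group $\tau_k$ lies in an interval $[\theta,2\theta)$. Consider a group of $g\ge2$ steps, with first step $p$ and last step $q$. By (3), Lemma 2 and (16),

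$$
(g-1)\,\theta^2n^{-2s_{i-1}-2\gamma}\lesssim E([p,q))\lesssim J^2\|z_p-z_q\|^2\le\theta^2n^{\alpha-2s_i+2\gamma+o(1)} .
$$

Now $J=n^{o(1)}$ and $\max\{0,\alpha-2s\}=1-\psi(s)$. So the window contains at most $n^{1-\psi(s_i-s_{i-1})+4\gamma+o(1)}$ of the $C_{i-1}$-steps. Summing over the windows and using $\ell_i=n^{1-o(1)}$ gives

$$
N(C_i)\ge N(C_{i-1})\,n^{\psi(s_i-s_{i-1})-4\gamma-o(1)} .
$$

Consequently,

$$
T\ge N(C_t)\ge n^{1+\sum_i\psi(s_i-s_{i-1})-4t\gamma-o(1)}.
$$

Choose first a nearly optimal chain in (1), and then a small $\gamma$. This proves the lower bound. The matching upper bounds follow from Theorem 1, using (14) in the Gaussian case. ∎

**Remark 1.** Every nonempty compact $\Sigma$ can be filled, by taking $\log_nw_j$ to be the quantiles of a probability measure with support $\Sigma$. So, for sufficiently large fixed $\kappa$, the exponent in Theorem 1 is optimal for every $\Sigma$ and every $\alpha$.

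**Remark 2.** The slowdown occurs near every well-conditioned matrix with $m=O(n)$. Let the singular values of $X_0$ lie in a fixed compact subset of $(0,\infty)$, and take $\sigma=1/(\sqrt n\ln n)$. With high probability the perturbation has norm $o(1)$. If $W$ fills $\Sigma$, Theorem 2 still gives the full exponent (12).

### 3.4 Superpolynomial grading

When $\rho$ is superpolynomial, the number of columns at each scale enters the exponent as well.

**Theorem 3.** *In the Gaussian case of the random model, let $w_j=e^{j/K}$. Suppose that $K=n^{\mu+o(1)}$ with $0<\mu\le1$, and that $K\ln n=o(n)$. Then*

$$
\frac{\ln T}{\ln\rho}\longrightarrow\frac{2\mu}{\alpha}\quad\text{in probability}.
$$

*Proof.* On $\mathcal G$ we have $\ln\rho=n/K+O(1)$. Hence $n=\rho^{o(1)}$, and $J\le n$ for large $n$.

*Upper bound.* If $\mu=\alpha=1$, use (5). Otherwise fix $\lambda$ with $2\mu/\alpha<\lambda\le2$, and put $R=n^{3/\lambda}$. For each nonempty class $S=\{j:e^i\le d_j<e^{i+1}\}$, we apply Lemma 4 with $u=e^i$ and $v=e^{i+1}$. We may take $\nu$ to be a constant multiple of $K$, and we have $|S|+|L|=O(K\ln n)$.

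To bound $\delta$, note that the columns of $B$ are independent, uniform on the sphere, and independent of the $d_j$. Condition on the $d_j$, on $B_F$, and on $B_S$ with $\|B_S\|^2\le\kappa$. A uniform unit vector $\zeta\in\mathbb R^m$ satisfies $\mathbb E\,e^{\langle f,\zeta\rangle}\le e^{\|f\|^2/(2m)}$ for every $f$. Thus, for fixed unit vectors $y$ and $y'$,

$$
\Pr\big(|y^TB_S^T(I-P_F)B_Ly'|>t\big)\le2e^{-mt^2/(2\kappa)} .
$$

Take a union bound over two $\frac14$-nets, of sizes at most $9^{|S|}$ and $9^{|L|}$. With failure probability at most $e^{-K}$, we may take $\delta^2$ to be a constant multiple of $K\ln n/m$, which is $o(1)$. With high probability this holds for all classes at once.

Let $N_i$ count the steps in class $i$. Lemma 4 gives

$$
N_i\le n^{o(1)}K\Big(n+\sum_{t\ge1}\omega_tN_{i-t}\Big),\qquad
\omega_t=\begin{cases}\min\{1,e^{2t}/m\},&e^t\le R,\\ n,&e^t>R.\end{cases}
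$$

Since $\lambda\le2$, we have $\min\{1,e^{2t}/m\}\,e^{-\lambda t}\le m^{-\lambda/2}$. Therefore

$$
n^{o(1)}K\sum_{t\ge1}\omega_te^{-\lambda t}\le n^{o(1)}K\big(m^{-\lambda/2}+n^{-2}\big)\to0 .
$$

Let $i_0$ be the lowest nonempty class. Induction gives $N_i\le n^3e^{\lambda(i-i_0)}$ for large $n$. Hence $T=O(n^3\rho^\lambda)\le\rho^{\lambda+o(1)}$. Let $\lambda$ decrease to $2\mu/\alpha$.

*Lower bound.* Put $M=\lceil K\rceil$ and $\ell=\lceil M/\ln^2n\rceil$. With high probability, the conclusion of Lemma 5 holds for all the pairs

$$
S=\{l+1,\dots,n\},\qquad H=\{l+1,\dots,l+M\},\qquad 1\le l\le n-M .
$$

Let $g=M+\lceil K\ln(C\sqrt m)\rceil$, where $C=C(\kappa)$ is large.

**Claim.** *If $p<q<T$ and $j_p,j_q\le i\le n-g$, then $[p,q)$ contains more than $\ell$ steps with $j_k\le i+g$.*

Suppose not, and take $l=i+g-M$. Then $w_l\ge C\sqrt m\,w_i$ and $\sum_{j>l}w_j^{-2}\le K/w_l^2$. So Lemma 5 gives

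$$
\|z_k-z_{k'}\|\le\Gamma(\tau_k+\tau_{k'})\quad\text{for all }k,k'\in[p,q],\qquad\text{where }\Gamma\lesssim\sqrt m/w_l .
$$

For large $C$, we have $\Gamma d_j\le1/(16\sqrt\kappa)$ for all $j\le i$. Let $k_*$ minimize $\tau_k$ on $[p,q]$. For $k\in\{p,q\}$,

$$
\tau_k\le\tau_{k_*}+d_{j_k}\|z_k-z_{k_*}\|\le\tau_{k_*}+\tau_k/8 .
$$

Thus $[p,q)$ is steady and $\tau_q\le2\tau_p$. By (7),

$$
\eta_p^2\le E([p,q))\le16\kappa(3\Gamma\tau_p)^2=144\kappa(\Gamma d_{j_p})^2\eta_p^2<\eta_p^2 .
$$

This contradiction proves the claim.

Let $N_i'=N(\{1,\dots,i\})$. Applying the claim to consecutive steps with $j_k\le i$ gives $N_{i+g}'-1\ge\ell(N_i'-1)$. Fix $0<\chi<1$. By (15), with high probability $N_{\lceil\chi n\rceil}'\ge2$. Hence

$$
\ln T\ge\Big\lfloor\frac{n-\lceil\chi n\rceil}{g}\Big\rfloor\ln\ell .
$$

Finally, $g=(\alpha/2+o(1))K\ln n=o(n)$ and $\ln\ell=(\mu+o(1))\ln n$. So $\ln T\ge(1-\chi-o(1))(2\mu/\alpha)\ln\rho$. Let $\chi\to0$. ∎

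## 4 Examples

The values in this section follow from the theorems and are not experimental. We use the Gaussian case of the random model. Except in the last example, $W$ fills $\Sigma$, and GRCD needs $n^{1+o(1)}$ iterations by (5) and the argument for (15).

**When the norms can be ignored.** By (1), $\Psi_\alpha(\Sigma)=1$ exactly when $\operatorname{diam}\Sigma\le(\alpha-1)/2$. Thus GGS and GRCD have the same iteration exponent if and only if

$$
\rho\le n^{o(1)}\sqrt{m/n}.
$$

Unscaled Gaussian matrices, the first test class in [3], satisfy this condition. Beyond this threshold, GGS loses a power of $n$.

**An interval of scales.** Let $w_j=n^{\beta j/n}$, so that $\Sigma=[0,\beta]$. Since $\psi$ is concave and nondecreasing, equally spaced chains from $0$ to $\beta$ are optimal for each number of links. Hence

$$
\Psi_\alpha([0,\beta])=1+\max_{t=0,1,2,\dots}\min\{t,\ 2\beta-t(\alpha-1)\}\le1+\frac{2\beta}{\alpha}.
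$$

For $m=2n$ this gives $T=n^{1+o(1)}\rho^2$, so typical problems attain the exponent of the one-step estimate (5). For $\alpha>1$ and $\beta>0$, Theorem 1 improves (5) by a power of $n$.

**Gaps between scales.** The ratio $\rho$ does not determine the iteration number. The last three rows of Table 1 all have $\rho=n^{2+o(1)}$.

**Table 1.** Limits of $\ln(\text{iteration number})/\ln n$.

| $\Sigma$ | GRCD | GGS, $m=2n$ | GGS, $m=\lceil n^{3/2}\rceil$ | GGS, $m=n^2$ | Bound (5) for GGS |
|---|---|---|---|---|---|
| $\{0\}$ | 1 | 1 | 1 | 1 | 1 |
| $\{0,\frac12\}$ | 1 | 2 | 3/2 | 1 | 2 |
| $\{0,2\}$ | 1 | 2 | 2 | 2 | 5 |
| $\{0,1,2\}$ | 1 | 3 | 3 | 3 | 5 |
| $[0,2]$ | 1 | 5 | 7/2 | 3 | 5 |

**Superpolynomial cost.** Let $m=2n$ and $w_j=e^{j/\sqrt n}$, so that the ratio of adjacent scaling factors tends to one. By Theorem 3, GGS needs $e^{(1+o(1))\sqrt n}$ iterations with high probability. By (5), GRCD needs $O(n^{3/2})$.

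These statements are asymptotic, and the hidden factors are too large to predict iteration numbers for a few hundred unknowns. They do not cover matrices that remain ill conditioned after normalization. Theorem 2 also does not cover scales occupied by a vanishing fraction of the columns.
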